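# REFIT CALIBRATION: THE IDENTIFICATION LIMIT FOR LEARNED FEDERATED PROTOTYPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated methods compare class prototypes across clients to decide whether a class has one mode or several. Split-half corrections of this comparison assume a fixed encoder, although the encoder is usually fitted to the samples it summarizes. We remove this assumption. Let an arbitrary learner map $n$ samples to a prototype in the unit ball, and let each of $K$ independently drawn clients hold $n+m$ i.i.d. samples. The target is the distribution, across clients, of the expected prototype. We prove that the worst-case accuracy to which such data identify the target, in max-sliced Wasserstein distance, is $\Theta(\min\{1,\sqrt n/m\})$. Disjoint splits give only $\min\{1,n/m\}$. For finite $K$ and $m\le n\log K$, an estimator built from signed, overlapping refits has error $O(\min\{1,\rho^{-1/2}\})$, where $\rho=m\min\{m,\log K\}/n$. The bound is dimension-free and requires no stability of the learner. It is minimax optimal when $\log K\ge m$ or $m\ge n$. In the remaining range, we prove a matching lower bound for estimators that observe only the outputs of at most $e^{n/(8m)}$ refits per client.

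## 1 INTRODUCTION

Prototype-based federated learning summarizes a class on each client by one feature vector (Tan et al., 2022). Clients may disagree because their distributions differ or because their samples are small. Only the first kind of disagreement justifies keeping several prototypes.

FedNASC (Anonymous, 2027) separates the two by subtracting a split-half noise estimate from the observed dispersion. Its calibration theorem treats the feature map as independent of the sample. For a fitted encoder, it adds a remainder controlled by a uniform stability bound, and it leaves open how to separate heterogeneity from encoder drift. The difficulty is that both halves pass through an encoder trained on both of them, so their disagreement misses the noise of training.

One remedy is to rerun the whole local procedure on disjoint samples. If the procedure uses $n$ samples and $m$ more are available, this gives $t=\lfloor 1+m/n\rfloor$ independent replicates. These determine the distribution of expected prototypes to accuracy of order $1/t$, even with unlimited clients. Training on 90% of the data leaves one replicate and no guarantee.

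We show that this accounting is wrong by a factor of $\sqrt n$. For every bounded learner, $m$ spare samples are worth order $m/\sqrt n$ replicates, and for some learners they are worth no more. The whole distribution is therefore asymptotically identified while a vanishing fraction of the data is held out.

Our contributions are the following.

- We determine the identification limit $\Theta(\min\{1,\sqrt n/m\})$ for the worst-case bounded learner. The lower bound exhibits two federations whose data have exactly the same law.
- For $m\le n\log K$, we construct one estimator for all learners and dimensions, with error $O(\rho^{-1/2})$. For each fixed $M$, it also gives a near-optimal $M$-prototype bank and estimates its gain over a single prototype.
- We prove that this rate is optimal among all estimators when $\log K\ge m$ or $m\ge n$. Otherwise, we prove the same lower bound under a limit on the number of refits.

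## 2 RELATED WORK

**Populations of parameters.** For $K$ coins tossed $t$ times each, Tian et al. (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/t$ and $1/\sqrt{t\log K}$ in their respective regimes. Liu (2027, Eq. (8)) gives the full rate $K^{-1/2}\vee t^{-1}\vee(t\log K)^{-1/2}$ for general real measurements. These results are the case $n=1$ of our problem. Applied to disjoint refits, they give $\min\{1,n/m\}$ throughout $m\le n\log K$, which is the best earlier guarantee we know for arbitrary learners. We follow them in using moment fitting and parity priors. Our question is how many moments remain accessible when the replicates must overlap.

**Resampling a learner.** Unbiased estimation of the $r$th power of the mean of an $n$-sample statistic generally takes $rn$ samples (Halmos, 1946). The jackknife needs one extra sample but gives only an upper bound on the variance in expectation (Efron & Stein, 1981). Related obstacles for cross-validation appear in Bengio & Grandvalet (2004) and Fuchs et al. (2013). We estimate the $r$th power with exponentially small bias from $n+O(r\sqrt n)$ samples.

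**Polynomial methods.** Our upper bound is a classical counterpart of quantum-walk search, in which reflection about a uniformly random $n$-subset costs about $\sqrt n$ updates (Ambainis, 2007; Magniez et al., 2011). The telescoping step that avoids a logarithmic loss follows an idea of Sherstov (2013). Our lower bounds use the approximate degree of OR (Buhrman et al., 1999; de Wolf, 2008). They also draw on the link between dual polynomials and secret sharing (Bogdanov et al., 2016) and on indistinguishability amplification (Maurer et al., 2007).

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Let $\mathbb B_d$ be the closed unit ball of $\mathbb R^d$. A *learner* is a measurable map $T:\mathcal Z^n\to\mathbb B_d$. For example, $T$ may fine-tune an encoder from a fixed checkpoint and return a normalized class mean.

Client $k$ draws a distribution $P_k$ from an unknown population $\Pi$, independently of the other clients. It then draws $N=n+m$ i.i.d. samples from $P_k$. Throughout, $n,m\ge1$ and $K\ge3$. Define

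$$\mu(P)=\mathbb E_{S\sim P^n}[T(S)],\qquad G_\Pi=\text{the law of }\mu(P)\text{ for }P\sim\Pi .$$

Unlike the target in FedNASC, $\mu(P)$ averages over the training sample, so sample-induced encoder drift counts as noise. If all clients share one distribution, $G_\Pi$ is a point mass.

We compare distributions through their $M$-dimensional projections,

$$\mathsf S_M(G,G')=\sup_{u_1,\dots,u_M\in\mathbb B_d}\ \sup_\varphi\left|\int\varphi(\langle u_1,x\rangle,\dots,\langle u_M,x\rangle)\,d(G-G')(x)\right|,$$

where $\varphi$ is 1-Lipschitz for the $\ell_\infty$ norm. Thus $\mathsf S_1$ is the max-sliced Wasserstein distance, and it equals $W_1$ when $d=1$. The minimax risk is

$$\mathfrak R=\sup_{\mathcal Z,d,T}\ \inf_{\widehat G}\ \sup_\Pi\ \mathbb E\,\mathsf S_1(\widehat G,G_\Pi),$$

where $\widehat G$ knows $T$ and sees all raw data.

A *$q$-refit estimator* sees only the outputs of $T$ on at most $q$ tuples of each client's samples, and it may choose these tuples adaptively. Write $\mathfrak R_q\ge\mathfrak R$ for the corresponding risk. Finally, set

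$$\ell=\min\{m,\log K\},\qquad \rho=m\ell/n .$$

### 3.2 CLIENT-SIDE REFITTING

Assume $m\le n\log K$, and put

$$r=\lfloor\sqrt\rho/240\rfloor,\qquad a=\lceil m/\ell\rceil,\qquad l=\lceil\sqrt{6n/a}\,\rceil,\qquad y=1-\frac a{2n}.$$

If $r<2$, the estimator returns a point mass at zero. Otherwise, let $\mathrm{Ch}_l$ be the Chebyshev polynomial of degree $l$, and define

$$p(x)=\frac{\mathrm{Ch}_l(x^a/y)}{\mathrm{Ch}_l(1/y)},\qquad D_0=1,\qquad D_j=p^j-p^{j-1}\quad(j\ge1).$$

The coefficients $c_{\mathbf i}$ and their total mass $\Lambda$ are given by

$$\sum_{j_1+\dots+j_{r-1}\le6r}\ \prod_{s=1}^{r-1}D_{j_s}(x_s)=\sum_{\mathbf i}c_{\mathbf i}\,x_1^{i_1}\cdots x_{r-1}^{i_{r-1}},\qquad \Lambda=\sum_{\mathbf i}|c_{\mathbf i}| .\tag{1}$$

Each client proceeds as follows.

1. Draw $\mathbf i$ with probability $|c_{\mathbf i}|/\Lambda$, and set $\omega=\Lambda\operatorname{sign}(c_{\mathbf i})$.
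2. Let $S_1$ be the first $n$ samples.
3. Obtain $S_{s+1}$ from $S_s$ by $i_s$ replacements. Each replacement overwrites a uniformly random position with the next unused sample.
4. Upload $\omega$ and $Y_s=T(S_s)$ for $s=1,\dots,r$.

Lemma 9 shows that the spare samples never run out.

### 3.3 SERVER-SIDE RECONSTRUCTION

The server forms the tensors

$$\widehat H_i=\frac1K\sum_{k=1}^K\omega_k\,Y_{k,1}\otimes\dots\otimes Y_{k,i},\qquad 1\le i\le r .$$

It returns a probability measure $\widehat G$ on $\mathbb B_d$ that minimizes

$$\operatorname{err}(G)=\max_{i\le r}\ \sup_{u_1,\dots,u_i\in\mathbb B_d}\left|\Big\langle\widehat H_i-\int x^{\otimes i}dG,\ u_1\otimes\dots\otimes u_i\Big\rangle\right| .$$

A measurable minimizer exists by weak compactness and continuity.

## 4 THEORETICAL ANALYSIS

Below, $c,C>0$ denote absolute constants. All proofs are in Appendix A.

**Theorem 1 (Identification limit).** *Call two populations equivalent if they give the same law to one client's $N$ samples.*

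*(a) For every learner, every $M\ge1$ and all equivalent $\Pi,\Pi'$,*
$$\mathsf S_M(G_\Pi,G_{\Pi'})\le CM^2\sqrt n/m .$$

*(b) There are a symmetric scalar learner and equivalent $\Pi,\Pi'$ with*
$$\mathsf S_1(G_\Pi,G_{\Pi'})\ge c\min\{1,\sqrt n/m\}.$$

**Theorem 2 (Recovery from finitely many clients).** *Suppose $m\le n\log K$. The estimator of Section 3 uses at most $\sqrt\rho$ refits per client. For every learner, population and $M\ge1$,*

$$\mathbb E\,\mathsf S_M(\widehat G,G_\Pi)\le CM^2\rho^{-1/2}.$$

The theorem also covers randomized learners that use a fresh seed at each refit.

**Theorem 3 (Lower bounds).** *(a) For all $n,m,K$,*

$$\mathfrak R\ge c\max\left\{\min\Big\{1,\frac{\sqrt n}{m}\Big\},\ \sqrt{\frac{n}{N\min\{N,\log K\}}}\right\}.$$

*(b) If $q\le e^{n/(8m)}$, then $\mathfrak R_q\ge c\min\{1,\rho^{-1/2}\}$.*

**Corollary 4 (Minimax rates).** *If $\log K\ge m$, or if $n\le m\le n\log K$, then*

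$$\mathfrak R\asymp\min\left\{1,\sqrt{\frac{n}{m\min\{m,\log K\}}}\right\}.$$

*The same formula holds for $\mathfrak R_q$, for every $K\ge3$, when $n\ge2$, $A\ge1$, $\sqrt n\le q\le n^A$ and $m\le n/(8A\log n)$.*

For example, take $m=n$ and $K\ge e^n$. Two disjoint halves guarantee only constant error, whereas the optimal error has order $n^{-1/2}$. If each client trains on 90% of its data, Theorem 2 gives error $O(\min\{n,\log K\}^{-1/2})$.

For a bank $\mathbf b\in\mathbb B_d^M$, write

$$\mathcal E_G(\mathbf b)=\int\min_j\|x-b_j\|^2\,dG,\qquad E_M^\star(G)=\min_{\mathbf b}\mathcal E_G(\mathbf b).$$

**Corollary 5 (Prototype banks).** *Suppose $m\le n\log K$. A bank minimizing $\mathcal E_{\widehat G}$ has expected excess error at most $CM^2\rho^{-1/2}$ under $G_\Pi$. The gain $E_1^\star(\widehat G)-E_M^\star(\widehat G)$ estimates $E_1^\star(G_\Pi)-E_M^\star(G_\Pi)$ with the same bound on its expected absolute error.*

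## 5 CONCLUSION

Client heterogeneity can be separated from the sampling noise of an arbitrary bounded learner. In the worst case, the distribution of expected prototypes is asymptotically identified exactly when $m/\sqrt n\to\infty$.

Three limitations remain. First, when $\sqrt n\ll m\ll n$ and $\log K\ll m$, we have not determined the rate for estimators with unlimited refits. Our bounds for that class differ by a factor of at most order $\sqrt{n/m}$. Second, any broadcast state used by $T$ must be independent of the $N$ samples, so reuse across communication rounds is not covered. Third, the dependence on $K$ is logarithmic and the constants are not optimized, so we do not claim that the estimator is practical at current federation sizes.

## A PROOFS

### A.1 PRELIMINARIES AND NOTATION

The *mass* of a polynomial is the sum of the absolute values of its coefficients. Mass is submultiplicative. For a signed measure, $\|\cdot\|$ denotes its total variation norm, and $\mathrm{TV}(Q,Q')=\|Q-Q'\|/2$.

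**Lemma 6 (Coefficient mass).** *A polynomial of degree at most $R$ in each of $M$ variables, bounded by one on $[-1,1]^M$, has mass at most $4^{MR}$.*

*Proof.* Bernstein's growth inequality, applied in each variable, bounds the polynomial by $(1+\sqrt2)^{MR}$ on the complex unit torus. Parseval and Cauchy–Schwarz then bound its mass by $(R+1)^{M/2}(1+\sqrt2)^{MR}$. Since $R+1\le2^R$, this is at most $4^{MR}$. ∎

**Lemma 7 (Polynomial approximation).** *Let $\varphi$ be 1-Lipschitz for $\ell_\infty$, with $\varphi(0)=0$, and let $r\ge M$. Some polynomial of total degree at most $r$ and mass at most $4^r$ approximates $\varphi$ within $CM^2/r$ on $[-1,1]^M$.*

*Proof.* Put $R=\lfloor r/M\rfloor$. Jackson's operator is positive, fixes constants, produces polynomials of degree at most $R$, and approximates 1-Lipschitz functions on $[-1,1]$ within $C/R$ (DeVore & Lorentz, 1993). Apply it in each variable. The error is at most $CM/R$, and the result is bounded by one on the cube. Lemma 6 bounds its mass. ∎

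**Lemma 8 (Matched spectra).** *There is an absolute $\delta_0>0$ with the following property. If $l<L$ and $l^2\le800L$, there are probability vectors $w,w'$ on $\{0,\dots,L\}$ that have equal moments through order $l$ and satisfy $w_0\ge\delta_0$ and $w_0'=0$.*

*Proof.* Approximating OR on $L$ bits within $\varepsilon\in[2^{-L},1/3]$ requires degree $\Omega(\sqrt{L\log(1/\varepsilon)})$ (Buhrman et al., 1999; de Wolf, 2008). Choose an absolute $\varepsilon$ for which this bound exceeds $\sqrt{800L}$.

If $2^{-L}\le\varepsilon$, no polynomial of degree $l$ approximates $\mathbf 1[s=0]$ within $\varepsilon$ on $\{0,\dots,L\}$. If $2^{-L}>\varepsilon$, the same holds, because the $L$th finite difference forces error at least $2^{-L}$.

Linear programming duality now gives a vector $\psi$ with $\|\psi\|_1=1$ and $\psi(0)\ge\varepsilon$ that annihilates all polynomials of degree at most $l$. In particular, $\psi$ sums to zero. Take $w=2\psi_+$ and $w'=2\psi_-$. ∎

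### A.2 PRODUCTS OF MEANS FROM ONE REFIT PATH

**Lemma 9 (Path identity).** *Suppose $m\le n\log K$ and $r\ge2$. The client procedure uses at most $m$ spare samples, and $\Lambda\le K^{1/4}$. For every $P$ and all measurable $f_1,\dots,f_r:\mathcal Z^n\to[-1,1]$,*

$$\left|\mathbb E\Big[\omega\prod_{s=1}^rf_s(S_s)\Big]-\prod_{s=1}^r\mathbb E_{P^n}f_s\right|\le8^{-r}.\tag{2}$$

*Proof.* The assumption gives $1\le m/\ell\le n$. Hence $a\le n$, $m/\ell\le a\le2m/\ell$ and $l\le4\sqrt{n/a}$.

*Resources.* Every monomial in (1) has total degree at most

$$6ral\le24r\sqrt{an}\le m .$$

This degree is the number of spare samples used.

The polynomial $\mathrm{Ch}_l(x/y)/\mathrm{Ch}_l(1/y)$ is bounded by one on $[-1,1]$. By Lemma 6, $p$ has mass at most $4^l$, so $D_j$ has mass at most $2\cdot4^{lj}$. There are at most $2^{7r}$ index vectors $\mathbf j$ in (1). Therefore

$$\Lambda\le2^{8r}4^{6rl}\le e^{56r\sqrt{n/a}}\le e^{\ell/4}\le K^{1/4}.$$

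*Approximate projection.* On $L^2(P^n)$, let $\mathsf R$ be the Markov operator of one replacement, and let $\mathsf E$ be the projection onto constants. The operator $\mathsf R$ is the average of the $n$ commuting projections that integrate out one coordinate. It is therefore self-adjoint, with spectrum in $[0,1-1/n]$ on mean-zero functions.

We have $(1-1/n)^a\le y$ and

$$\mathrm{Ch}_l(1/y)\ge1+l^2(1/y-1)\ge4 .$$

Since $p(1)=1$, it follows that $p(\mathsf R)=\mathsf E+\mathsf F$, where $\|\mathsf F\|\le1/4$ and $\mathsf{EF}=\mathsf{FE}=0$. Thus $\|D_j(\mathsf R)\|\le\frac54\,4^{1-j}$ for $j\ge1$, and

$$\sum_{j\ge0}D_j(\mathsf R)=\mathsf E,\qquad\sum_{j\ge0}2^j\|D_j(\mathsf R)\|\le6 .\tag{3}$$

*Truncation.* Regard each $f_s$ as a multiplication operator, which has norm at most one. Then

$$\prod_s\mathbb Ef_s=\langle1,f_1\mathsf Ef_2\cdots\mathsf Ef_r1\rangle=\sum_{\mathbf j}\langle1,f_1D_{j_1}(\mathsf R)f_2\cdots D_{j_{r-1}}(\mathsf R)f_r1\rangle .$$

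By (3), the terms with $j_1+\dots+j_{r-1}>6r$ contribute at most $2^{-6r}6^{r-1}\le8^{-r}$ in absolute value. By (1), the other terms sum to

$$\sum_{\mathbf i}c_{\mathbf i}\,\langle1,f_1\mathsf R^{i_1}f_2\cdots\mathsf R^{i_{r-1}}f_r1\rangle .$$

By the Markov property, this equals $\mathbb E[\omega\prod_sf_s(S_s)]$. ∎

### A.3 FROM MOMENTS TO THE POPULATION

*Proof of Theorem 2.* Since $\mathsf S_M\le2$, we may assume $r\ge\max\{2,M\}$.

Apply (2) with $f_s=\langle u_s,T\rangle$ for $s\le i$ and $f_s=1$ for $s>i$, and average over $P\sim\Pi$. Every pairing $\langle\widehat H_i,u_1\otimes\dots\otimes u_i\rangle$ then has bias at most $8^{-r}$. For a randomized learner, use its seed average in $f_s$.

Each summand of $\widehat H_i$ has Frobenius norm at most $\Lambda$, and the summands are independent. Hence

$$\mathbb E\|\widehat H_i-\mathbb E\widehat H_i\|_F\le\Lambda/\sqrt K\le K^{-1/4}.$$

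The Frobenius norm dominates the supremum in the definition of $\operatorname{err}$, so

$$\mathbb E\operatorname{err}(G_\Pi)\le8^{-r}+rK^{-1/4}.$$

By minimality, the moments of $\widehat G$ and $G_\Pi$ in any $i\le r$ directions from $\mathbb B_d$ differ by at most $2\operatorname{err}(G_\Pi)$. Lemma 7 gives

$$\mathbb E\,\mathsf S_M(\widehat G,G_\Pi)\le CM^2/r+2\cdot4^r\big(8^{-r}+rK^{-1/4}\big).$$

Finally, $\rho\le\log^2K$, so $K^{-1/4}\le e^{-60r}$. The last term is therefore $O(1/r)$. ∎

*Proof of Theorem 1(a).* Take $K\ge\max\{3,e^m\}$, so that $\rho=m^2/n$. The estimator has the same law under equivalent populations. Apply Theorem 2 to both and use the triangle inequality. ∎

*Proof of Corollary 5.* Write

$$\mathcal E_G(\mathbf b)=\int\|x\|^2\,dG+\int\min_j\big(\|b_j\|^2-2\langle b_j,x\rangle\big)\,dG .$$

The first term cancels both from comparisons of banks and from the gain. Replacing $G_\Pi$ by $\widehat G$ changes the second by at most $2\mathsf S_M(\widehat G,G_\Pi)$, uniformly in $\mathbf b$. Both errors are thus at most $4\mathsf S_M(\widehat G,G_\Pi)$. ∎

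### A.4 HIDING A PARITY

All lower bounds use Le Cam's inequality in the following form. If two targets are at distance $D$ and the observation laws have $\mathrm{TV}\le1/2$, every estimator has risk at least $D/4$ under one of them.

Let $B\ge2$ be even. A client will have a latent state $\lambda=(\lambda_1,\dots,\lambda_B)$, whose coordinate space contains two distinguished points $+$ and $-$. Let $\sigma=(\delta_+-\delta_-)/2$. Let $\tau$ be a signed measure on the same space, with total mass zero and $\|\tau\|\le1/40$. Define

$$\Delta=\sum_{J\subseteq[B],\ |J|>B/2}(\sigma-\tau)^{\otimes J}\otimes\tau^{\otimes J^c},\qquad\pi_\pm=\frac{2\Delta_\pm}{\|\Delta\|}.\tag{4}$$

Every term of $\Delta$ contains many factors $\sigma-\tau$, which we will make hard to observe. The next lemma shows that $\Delta$ nevertheless acts like a parity.

**Lemma 10 (Parity separation).** *The measures $\pi_\pm$ are probability measures, and $\|\Delta\|\ge7/8$. Let $\bar\mu(\lambda)$ be bounded and real-valued. Suppose that on $\{+,-\}^B$ it depends only on the number $j$ of plus signs, through a nondecreasing sequence $\bar\mu_j$. Suppose also that*

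$$\bar\mu_{j+1}-\bar\mu_j\ge g\qquad\text{whenever }0\le j<B\text{ and }|j-B/2|\le\sqrt B+1 .\tag{5}$$

*Then the laws of $\bar\mu$ under $\pi_+$ and $\pi_-$ are at $W_1$ distance at least $2g/9$.*

*Proof.* The sum in (4), taken over all $J$, equals $\sigma^{\otimes B}$. The omitted terms satisfy

$$\|\Delta-\sigma^{\otimes B}\|\le2^B\Big(\frac{41}{40}\cdot\frac1{40}\Big)^{B/2}\le\frac18 .$$

Thus $7/8\le\|\Delta\|\le9/8$. Since $\Delta$ has total mass zero, $\pi_\pm$ are probability measures.

Let $\varphi(x)=\min\{g,\operatorname{dist}(x,\{\bar\mu_j:j\text{ odd}\})\}$. This function is 1-Lipschitz and takes values in $[0,g]$. It vanishes at $\bar\mu_j$ for odd $j$, and it equals $g$ at $\bar\mu_j$ for even $j$ with $|j-B/2|\le\sqrt B$.

A $\mathrm{Bin}(B,1/2)$ variable is even with probability $1/2$. By Chebyshev's inequality, it leaves this window with probability at most $1/4$. Hence $\int\varphi(\bar\mu)\,d\sigma^{\otimes B}\ge g/4$, and so $\int\varphi(\bar\mu)\,d\Delta\ge g/8$. Multiply by $2/\|\Delta\|\ge16/9$. ∎

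### A.5 A LOWER BOUND FROM NOISY SIGNS

**Proposition 11 (Noisy signs).** *We have $\mathfrak R\ge c\sqrt{n/(N\min\{N,\log K\})}$. Moreover, some symmetric scalar learner has equivalent populations whose targets are $c\sqrt n/N$ apart.*

*Proof.* Take

$$B=2\lceil\min\{N,\log K\}\rceil,\qquad\kappa=\tfrac13\sqrt{B/N}<1,\qquad\tau=0 .$$

Given signs $\lambda$, a sample is a pair $(b,\xi)$. Here $b$ is uniform on $[B]$, and $\xi\in\{\pm1\}$ has conditional mean $\kappa\lambda_b$. Let $T=\tanh(n^{-1/2}\sum_{i\le n}\xi_i)$.

*Indistinguishability.* Condition on the labels $b$, and let $N_b$ be their counts. The Hellinger affinity between the two laws of $N_b$ signs is $(1-\kappa^2)^{N_b/2}$. Their total variation distance is therefore at most $\kappa\sqrt{N_b}$. By the arithmetic–geometric mean inequality, the signed data law induced by $\Delta=\sigma^{\otimes B}$ has norm at most

$$\prod_b\kappa\sqrt{N_b}\le\big(\kappa\sqrt{N/B}\big)^B=3^{-B}.$$

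If $\log K\ge N$, then $B=2N$, so some $N_b$ is zero and the norm vanishes. Otherwise, $3^{-B}\le K^{-2}$. In both cases, the $K$-client laws have $\mathrm{TV}\le1/3$.

*Separation.* With $j$ plus signs, the $\xi_i$ are i.i.d. with mean $x_j=\kappa(2j-B)/B$. Let $F(x)$ be the expectation of $T$ when their mean is $x$. Then

$$F'(x)=\frac n2\,\mathbb E\big[\tanh(X+n^{-1/2})-\tanh(X-n^{-1/2})\big]\ge0,\qquad X=n^{-1/2}\sum_{i=2}^n\xi_i .$$

For $j$ as in (5) and $x\in[x_j,x_{j+1}]$, we have $|x|\le6\kappa/\sqrt B=2/\sqrt N$. Thus $\mathbb EX^2\le1+nx^2\le5$, and Chebyshev's inequality gives $F'(x)\ge c\sqrt n$. Condition (5) therefore holds with $g=c\sqrt{n/(NB)}$.

Lemma 10 and Le Cam's inequality give the first claim. Taking $\log K\ge N$ gives the second. ∎

### A.6 GAUSSIAN ARRAYS AS LEARNERS

When $m\ll n$, the raw data must reveal no more than the refits do. We arrange this by secret sharing.

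A *label* is a pair consisting of a color, from a fixed finite set, and a positive integer. Given $\lambda$, an *admissible array* assigns a random $A(S)\in[-1,1]$ to every $n$-set $S$ of labels, subject to two conditions:

- Its law is invariant under permutations of the labels within each color.
- Entries indexed by disjoint sets are independent.

Put $\bar\mu(\lambda)=\mathbb E[A(S)\mid\lambda]$, where $S$ consists of $n$ distinct labels with i.i.d. uniform colors.

**Lemma 12 (Realization).** *For every $\eta>0$, there are a symmetric scalar learner $T$ and a random distribution $P$, generated from $\lambda$, with the following properties.*

1. *For every $\lambda$, $\mathbb E[|\mu(P)-\bar\mu(\lambda)|\mid\lambda]\le\eta$.*
2. *Each sample carries a label, and the labels are independent of $\lambda$ and $A$. The learner returns $A(S)$ on samples whose labels form an $n$-set $S$, and zero if a label repeats.*
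3. *Given their labels, with label set $W$, a client's samples can be simulated from $(A(S))_{S\subseteq W}$ without knowledge of $\lambda$.*

*Proof.* Restrict the integer parts of the labels to $[U]$. Independently for each $n$-set $S$, give every $i\in S$ a share in $\mathbb R/4\mathbb Z$. The shares of $S$ are uniform subject to summing to $A(S)$. Let $z_i$ consist of the label $i$ and all its shares, and let $P$ be uniform on the points $z_i$.

On inputs whose labels form an $n$-set $S$, the learner adds their shares of $S$, takes the representative in $[-2,2)$, and clips it to $[-1,1]$. On other inputs it returns zero. This gives property 2. Any proper subset of the shares of $S$ is uniform and independent of $A$, which gives property 3.

For property 1, let $Z,Z'$ be independent $n$-samples from $P$. Conditionally on $\lambda$,

$$\mathbb E(\mu(P)-\bar\mu)^2=\mathbb E\big[(T(Z)-\bar\mu)(T(Z')-\bar\mu)\big].$$

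Given that the $2n$ integer parts are distinct, the two factors are independent and centered. This event fails with probability at most $2n^2/U$. The expectation is therefore at most $8n^2/U$, and we take $U$ large. ∎

**Gaussian components.** Fix an integer $L$ and probability vectors $w,w'$ on $\{0,\dots,L\}$ with $w_0=\delta>0$ and $w'_0=0$. A component has a state $(\theta,v)\in\mathbb R\times\{w,w'\}$. On $L$-sets $I$ of labels, it generates the array

$$\Gamma(I)=\theta+\sum_{s=1}^L\sqrt{v_s\Big/\tbinom Ls}\ \sum_{J\subseteq I,\ |J|=s}g_J,$$

where the $g_J$ are independent standard Gaussians. Given the state, entries on disjoint sets are independent.

Let $\alpha_x$ be the point mass at the state $(x,w')$. Let $\beta_x$ be the law of $(\theta,w)$ with $\theta\sim\mathcal N(x,\delta)$. Under either law, $\Gamma$ is Gaussian with mean $x$. If $|I\setminus I'|=j$, the covariance of $\Gamma(I)$ and $\Gamma(I')$ is

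$$\sum_{s=0}^Lw'_sQ_j(s)\ \text{ under }\alpha_x,\qquad\sum_{s=0}^Lw_sQ_j(s)\ \text{ under }\beta_x,\tag{6}$$

where

$$Q_j(s)=\binom{L-j}{s}\Big/\binom Ls=\prod_{i=0}^{j-1}\Big(1-\frac s{L-i}\Big)$$

is a polynomial of degree $j$ in $s$.

Set $h=\sqrt\delta/40$, identify $\pm$ with the states $(\pm h,w')$, and take

$$\sigma=\tfrac12(\alpha_h-\alpha_{-h}),\qquad\tau=\tfrac12(\beta_h-\beta_{-h}).\tag{7}$$

Then $\|\tau\|=\mathrm{TV}(\mathcal N(h,\delta),\mathcal N(-h,\delta))\le h/\sqrt\delta=1/40$, as (4) requires.

**Lemma 13 (Increments).** *Let $0<h\le1/40$. For signs $\lambda$, suppose*

$$\bar\mu(\lambda)=\mathbb E\Big[\chi\tanh\Big(B^{-1/2}\sum_b(ha_b\lambda_b+\zeta_b)\Big)\Big],\qquad\chi,a_b\in\{0,1\}.$$

*Assume that the joint law of $\chi$ and the pairs $(a_b,\zeta_b)$ does not depend on $\lambda$ and is invariant under permutations of $b$. Given $\chi$ and $(a_b)_b$, assume that the $\zeta_b$ are centered and uncorrelated, with variance at most one. If $\mathbb P(\chi a_1=1)\ge5/6$, then $\bar\mu$ satisfies the hypotheses of Lemma 10 with $g=ch/\sqrt B$.*

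*Proof.* By symmetry, $\bar\mu$ depends only on the number of plus signs. Fix $j$ plus signs among $\lambda_2,\dots,\lambda_B$, and put $X=B^{-1/2}(h\sum_{b\ge2}a_b\lambda_b+\sum_b\zeta_b)$. Then

$$\bar\mu_{j+1}-\bar\mu_j=\mathbb E\big[\chi a_1\big(\tanh(X+h/\sqrt B)-\tanh(X-h/\sqrt B)\big)\big]\ge0 .$$

For $j$ as in (5), $|\sum_{b\ge2}\lambda_b|\le5\sqrt B$. Exchangeability of the $a_b$ gives

$$\mathbb E\Big(\sum_{b\ge2}a_b\lambda_b\Big)^2\le\Big(\sum_{b\ge2}\lambda_b\Big)^2+B\le26B .$$

Thus $\mathbb EX^2\le26h^2+1\le2$. With probability at least $1/3$, both $\chi a_1=1$ and $|X|\le2$. On that event, the difference of hyperbolic tangents is at least $2h\operatorname{sech}^2(3)/\sqrt B$. ∎

### A.7 EXACT INDISTINGUISHABILITY

The construction divides the samples among about $m^2/n$ components. The spare samples are too few to expose more than half of them at once.

**Proposition 14 (Equivalent populations).** *If $m\le n/2000$, some symmetric scalar learner has equivalent populations whose targets are $c\min\{1,\sqrt n/m\}$ apart.*

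*Proof.* Use $B=2\lceil m^2/n\rceil$ colors. The assumption gives $\bar n:=n/B\ge1000$. Put

$$L=\lceil\bar n-4\sqrt{\bar n}\,\rceil,\qquad l=\lfloor26\sqrt{\bar n}\rfloor .$$

Then $l<L$ and $l^2\le800L$. Take $w,w'$ from Lemma 8, and define $\sigma,\tau$ by (7). Color $b$ carries its own component $\Gamma_b$ with state $\lambda_b$. The components are independent given $\lambda$.

For an $n$-set $S$, let $S_b$ be its labels of color $b$. Let $V_b(S)$ be the average of $\Gamma_b$ over the $L$-subsets of $S_b$, or zero if $|S_b|<L$. Define the admissible array

$$A(S)=\chi(S)\tanh\Big(B^{-1/2}\sum_bV_b(S)\Big),\qquad\chi(S)=\mathbf 1\Big[\sum_b\big||S_b|-\bar n\big|\le10\sqrt{nB}\Big].$$

*Indistinguishability.* Fix a set $W$ of at most $N$ labels. We claim that $\Delta$ induces the zero measure on $(A(S))_{S\subseteq W}$.

If no $n$-subset of $W$ has $\chi=1$, the array on $W$ is zero for every $\lambda$. The claim then holds because $\Delta$ has total mass zero.

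Otherwise, compare $W$ with such a subset. Since $m\le\sqrt{nB}$,

$$\sum_b(|W_b|-\bar n)_+\le10\sqrt{nB}+m\le11B\sqrt{\bar n}.$$

At most $B/2$ colors therefore have $|W_b|>\bar n+22\sqrt{\bar n}$. Every $J$ in (4) consequently contains a color $b$ with $|W_b|\le L+l$.

Two $L$-subsets of this $W_b$ differ in at most $l$ elements. By (6) and moment matching, $\alpha_x$ and $\beta_x$ give the same law to $\Gamma_b$ on $W_b$. Hence $\sigma-\tau$ induces the zero measure on that component. By conditional independence of the components, every term of (4) induces the zero measure on the array. This proves the claim.

Lemma 12 now turns $\pi_+$ and $\pi_-$ into equivalent populations.

*Separation.* For sign states, $V_b=ha_b\lambda_b+\zeta_b$, where $a_b=\mathbf 1[|S_b|\ge L]$. Given the colors, the $\zeta_b$ are independent centered Gaussians of variance at most one.

Each $|S_b|$ has mean $\bar n$ and variance at most $\bar n$. Markov's inequality gives $\mathbb P(\chi=0)\le1/10$, and Chebyshev's inequality gives $\mathbb P(a_1=0)\le1/16$. So Lemma 13 applies, with $h\ge\sqrt{\delta_0}/40$.

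By Lemma 10, the laws of $\bar\mu$ are $c/\sqrt B$ apart. Choosing $\eta$ small in Lemma 12 preserves half of this distance. Finally, $B^{-1/2}\ge\frac12\min\{1,\sqrt n/m\}$. ∎

### A.8 ESTIMATORS WITH BOUNDED REFITS

**Proposition 15 (Refit lower bound).** *If $\sqrt n\le m\le n/32$ and $q\le e^{n/(8m)}$, then*

$$\mathfrak R_q\ge c\Big(1+\frac{m\log K}{n}\Big)^{-1/2}.$$

*Proof.* Put $l=\lfloor n/m\rfloor$ and $L'=\lfloor l^2/16\rfloor$. Then

$$32\le l\le m,\qquad l<L'\le n/16,\qquad l^2\le32L',\qquad q\le e^{l/4}.$$

Take the two vectors on $\{0,\dots,L'\}$ from Lemma 8. Average each with the point mass at $n$, obtaining $w,w'$ on $\{0,\dots,n\}$ with $w_0\ge\delta_0/2$ and $w_0'=0$.

Use one color and $B=2\lceil16\log K/l\rceil$ conditionally independent components, each with $L=n$. Set

$$A(S)=\tanh\Big(B^{-1/2}\sum_b\Gamma_b(S)\Big).$$

Lemma 13 applies with $\chi=a_b=1$. With Lemmas 10 and 12, it gives two populations whose targets are $c/\sqrt B$ apart. Since $B\le2+64m\log K/n$, it remains to bound the distance between the observations.

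*Covariances.* Two $n$-subsets of a client's labels differ in $j\le m$ elements. For $s\le L'$, the numbers $s/(n-i)$ with $i<j$ lie in $[0,1]$ and sum to at most $2mL'/n\le l/8$. By Bonferroni's inequalities, truncating $Q_j(s)$ at degree $l$ in $s$ causes error at most

$$\frac{(l/8)^{l+1}}{(l+1)!}\le e^{-l}.$$

The truncated polynomials have equal expectations under the two matched vectors. The covariances in (6) therefore differ by at most $e^{-l}$.

For any $q$ distinct $n$-sets, let $\Sigma_\alpha,\Sigma_\beta$ be the two covariance matrices of one component. The mass at $s=n$ makes both at least $I/2$, and their difference has operator norm at most $qe^{-l}$. Put $\varepsilon=2qe^{-l}$. The eigenvalues of $\Sigma_\beta^{-1}\Sigma_\alpha$ then lie in $[1-\varepsilon,1+\varepsilon]$. Consequently, the two Gaussian densities with mean $x\mathbf 1$ satisfy

$$|f_\alpha(z)-f_\beta(z)|\le f_\alpha(z)\big(e^{\varepsilon(q+D)}-1\big),\qquad D=(z-x\mathbf 1)^\top\Sigma_\alpha^{-1}(z-x\mathbf 1).\tag{8}$$

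*One client.* Reveal the client's labels, and answer a query $S$ with the whole vector $(\Gamma_b(S))_b$. This only helps the estimator. Fix a deterministic adaptive strategy. Repeated queries and queries with repeated labels give no new information. We may thus assume that the strategy asks exactly $q$ distinct sets, decreasing $q$ if fewer exist.

By (7), the term of (4) indexed by $J$ is a signed average, over $x_b\in\{\pm h\}$, of the measures

$$\bigotimes_{b\in J}(\alpha_{x_b}-\beta_{x_b})\otimes\bigotimes_{b\notin J}\beta_{x_b}.$$

Such a measure induces the signed transcript density

$$\prod_{b\in J}(f_\alpha-f_\beta)(z_b)\prod_{b\notin J}f_\beta(z_b),$$

where $z_b$ lists the answers of component $b$. The Gaussian densities are evaluated for the query sequence determined by the transcript.

Consider the probability law that uses $\alpha_{x_b}$ on $J$ and $\beta_{x_b}$ elsewhere. Under it, the standardized innovations of all answers are independent standard Gaussians, even though the queries are adaptive. For $b\in J$, the variable $D_b$ in (8) is the sum of the squared innovations of component $b$. These variables are therefore independent $\chi^2_q$.

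By (8), the signed transcript density has $L^1$ norm at most

$$\big(e^{\varepsilon q}(1-2\varepsilon)^{-q/2}-1\big)^{|J|}\le\big(12q^2e^{-l}\big)^{|J|}\le e^{-l|J|/4}.$$

Summing over $|J|>B/2$ gives at most $2^Be^{-lB/8}\le e^{-lB/16}\le K^{-2}$. Since $\|\Delta\|\ge7/8$, the two transcript laws have $\mathrm{TV}\le\frac87K^{-2}$.

*All clients.* Change the clients from one population to the other, one at a time. At each step, condition on the other clients and on the estimator's randomness. What remains is a deterministic adaptive strategy for one client. The total distance is thus at most $8/(7K)<1/2$, and Le Cam's inequality applies. ∎

### A.9 COMPLETION OF THE PROOF CHAIN

*Proof of Theorem 1(b).* Use Proposition 14 if $m\le n/2000$. Otherwise $N\le2001m$, and the second claim of Proposition 11 applies. ∎

*Proof of Theorem 3.* Part (a) follows from Theorem 1(b), Le Cam's inequality and Proposition 11.

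For part (b), recall that $\mathfrak R_q\ge\mathfrak R$. If $m<\sqrt n$ or $\log K\ge m$, the first term in part (a) suffices. If $m>n/32$, the second term suffices, because $N\le33m$. In the remaining case, $\rho=m\log K/n$ and Proposition 15 applies. ∎

*Proof of Corollary 4.* All stated cases satisfy $m\le n\log K$. Theorem 2 and the trivial bound $\mathsf S_1\le2$ give the upper bounds. The first two cases are matched by Theorem 3(a).

In the last case, the estimator uses at most $\sqrt\rho\le m/\sqrt n\le q$ refits. Also $q\le n^A\le e^{n/(8m)}$, so Theorem 3(b) gives the matching lower bound. ∎
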